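\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\allowdisplaybreaks[1]
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Exact self-organized criticality in an adaptive neural network without slow pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Homeostatic plasticity is thought to make a neural network critical only if synapses are pruned much more slowly than neurons fire, and grow more slowly still. Here, we study the stochastic adaptive network of Droste, Do and Gross without moment closure and prove that pruning need not be slow. We fix arbitrary positive rates of excitation, recovery and pruning, and start from a sparse subcritical random network at rest. We let first the network size tend to infinity and then the growth rate tend to zero, with spontaneous firing slower than growth, but not exponentially slower. On every bounded interval of the slow time the activity vanishes uniformly, and the network becomes critical at a deterministic time and stays critical. From then on, every subsequential limit of the avalanche size distribution, measured with pruning active, satisfies $\Prob(S=n)\sim c\,n^{-3/2}$. If the pruning rate is afterwards sent to zero, the network with pruning switched off also approaches its threshold, at every coupling strength.
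\end{abstract}

\maketitle

Cortical tissue produces avalanches of activity whose sizes follow a power law with exponent close to $3/2$ \cite{Beggs}. A leading explanation is adaptive self-organized criticality, in which local rules change the connectivity until the network reaches the onset of persistent activity \cite{BR,Levina,Kossio}. Whether such non-conserving mechanisms give true criticality, or only excursions around it, has been disputed \cite{Bonachela,Costa}.

Droste, Do and Gross \cite{DDG} proposed a minimal setting for this question. Firing neurons lose incoming links at rate $l$, and random links grow at rate $g$. Within a pair approximation, they found a stable state that approaches the threshold of the static network as $l\to0$ and $g/l\to0$. They argued that both separations of time scales are necessary for criticality under local control. This view is maintained in a later numerical study \cite{Sormunen}, which also shows that the evolving network develops correlations, so that its mean degree drifts while it appears to remain critical.

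The aim of the present paper is to decide what the stochastic model itself does. We prove that slow pruning is not needed. For every coupling strength and every fixed $l>0$, an infinite network that grows slowly from a subcritical random state reaches a phase transition and does not leave it on the time scale $1/g$. Removing any fraction of its links makes it subcritical, adding any density of links makes it supercritical, and its limiting avalanche laws have exponent $3/2$. The transition is that of the system in which pruning acts during the avalanche. Small $l$ serves to make it agree with the transition of the static network, which was the reference in Ref.~\cite{DDG}. We obtain this agreement as a corollary.

We begin in Sec.~\ref{sec:background} with related rigorous work and define the model in Sec.~\ref{sec:model}. In Sec.~\ref{sec:closure}, we replace the moment closure by an exact description. This leads in Sec.~\ref{sec:transition} to a linear operator that locates the phase transition. In Sec.~\ref{sec:local}, we show how pruning controls this operator. The theorem is stated and proved in Sec.~\ref{sec:soc}.

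\section{Background}\label{sec:background}

The closest rigorous result is that of R\'ath and T\'oth \cite{RT} on the mean-field forest fire, a relative of frozen percolation \cite{Aldous}. There, a growing random graph becomes critical at a finite time and remains so. Its local structure is a critical multitype branching process \cite{CRY}. Our theorem has the same form, but the forest fire destroys an entire component at once, whereas every update below concerns a single node or link. Among models with local updates, self-organized criticality has been proved for one-dimensional activated random walk \cite{HJJM}, which conserves particles in the bulk. We know of no published proof for an excitable adaptive network.

Three difficulties have to be overcome. First, the evolved network has no explicit law. Second, refractoriness makes the dynamics non-monotone (see, e.g., Ref.~\cite{LN}), so we cannot assume that colliding avalanches weaken each other. Third, being at threshold does not by itself fix the exponent of a directed cascade \cite{SLP}.

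We rely on several standard ideas. These are the independence of the inputs to a node in sparse directed networks \cite{DGZ}, the Mecke formula \cite{LP}, regeneration of positive operators at an atom \cite{Nummelin}, and an inequality of Doeblin--Fortet type \cite{DF}.

\section{Discrete neural model}\label{sec:model}

Each of $N$ nodes is resting, firing or refractory. A resting node starts to fire at rate $s$, plus $p$ for every in-link from a firing node. A period of firing, or \emph{spike}, ends at rate $i$, and the refractory period that follows ends at rate $r$. A firing node with at least one in-link deletes a uniformly chosen in-link at rate $l$. For every ordered pair of nodes, links are born at rate $g/N$. Initially all nodes rest, and every ordered pair carries an independent Poisson number of links with mean $k_0/N$, where $k_0>0$. Loops and multiple links play no role in the limit.

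We keep $p,i,r,l>0$ fixed, let $N\to\infty$, and then let $g\to0$, with $s=s(g)$ satisfying
\begin{equation}\label{eq:s}
 s/g\to0,\qquad g\log(1/s)\to0 .
\end{equation}
For instance, $s$ can be any power of $g$ with exponent larger than one.

To measure the state of the network at time $t$ we use a \emph{probe}. We put all nodes to rest, switch off growth and spontaneous firing, and make one uniformly chosen node fire. Pruning stays on. The avalanche size $S_t$ is the number of distinct nodes that fire. Silencing the network matters, because avalanches traced within ongoing activity can be scale free away from any transition \cite{Martinello}.

We fix $T<\infty$, consider times in $[0,T/g]$, and put $K=k_0+T$. As $T$ is arbitrary, slightly exceeding this range is harmless. Positive constants $c,C$ depend on $p,i,r,l,k_0,T$ and on any subscripts, and may change from line to line. The symbol $o(1)$ refers to $g\to0$. We assume $s\le g\le1$ and $sT/g\le1$.

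\section{Exact closure}\label{sec:closure}

Let us first describe the limit $N\to\infty$. Equip every link that is ever present with a Poisson process of rate $p$ on the whole time axis. The points at which its source is firing are its \emph{pulses}, and they form its \emph{train}. A pulse excites the target if the link is present and the target rests. Each node also has a Poisson process of spontaneous attempts of rate $s$.

The links that are ever present form a directed random graph of mean degree $K$, which converges locally to a Poisson tree. A node can affect another by time $t$ only along a directed path that carries an increasing sequence of Poisson points. The mean number of such paths of length $n$ ending at a given node is at most $(Kpt)^n/n!$. Hence the process is well defined on the tree, and it is the local limit of the finite processes. In particular, each $\Prob(S_t=n)$ converges. From now on we work on the tree, where $S_t$ may be infinite.

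The history of a node depends only on the part of the tree upstream of it. Let $\mu$ be the law of a train. Then the birth times and trains of the in-links of a \emph{typical node} form a Poisson process with intensity
\begin{equation}
 \nu\otimes\mu,\qquad \nu=k_0\delta_0+g\,d\sigma ,
\end{equation}
and the train on each of its out-links again has law $\mu$. The target of a given link is a typical node with that link added. By the Mecke formula, the expectation of a sum over in-links equals the integral of the expectation with one in-link added, and likewise for pairs.

We write $F(t)$ for the probability that a typical node is firing and $a(t)$ for the probability that it is not resting. We also set $a^*(t)=\max_{u\le t}a(u)$. Two elementary facts will be used throughout.

\begin{lemma}[Budget]\label{lem:budget}
Given the birth times and trains of its $D$ in-links, and given its $J$ spontaneous attempts, a node has total firing time $A$ with $\E A\le D/l+(D+J)/i$. In particular, $\int_0^{T/g}a\le C$.
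\end{lemma}

\begin{proof}
While the node fires and has an in-link, deletions occur at rate $l$, and there are at most $D$ of them. Every stretch of firing without in-links begins with a deletion or a spontaneous attempt, and it ends at rate at least $i$. Finally, the mean refractory time is at most $i/r$ times the mean firing time.
\end{proof}

We call the set of pulses that a link carries during a probe its \emph{burst}. Removing early pulses from a burst can increase the activity downstream. Removing late ones cannot.

\begin{lemma}[Truncation]\label{lem:mono}
Consider a probe on a tree directed away from its root, whose nodes may have further silent in-links. Suppose that we remove links, or replace some bursts by initial segments. Then there is a coupling in which every new burst is an initial segment of the old one. The same relation holds between the probes with and without pruning.
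\end{lemma}

\begin{proof}
We proceed down the tree. A node has only one in-link that carries pulses. If its in-degree is $d$, this link is deleted at the $j$th ring of a rate-$l$ clock that runs during firing, with $j$ uniform on $\{1,\dots,d\}$. Couple $j$ monotonically in $d$, with $j=\infty$ if there is no pruning. Use the same clock in both systems, and give the $n$th spike the same duration, refractory period and emitted pulses. The two nodes then agree until the input of the modified node ends or its link is deleted. After that, it completes its current spike and starts no other.
\end{proof}

\section{Non-equilibrium phase transition}\label{sec:transition}

Fix the time $t$ of a probe, and let $\nu_t$ be the restriction of $\nu$ to $[0,t]$. The \emph{type} of a link is $x=(\alpha,\beta)$, where $\alpha$ is its train up to $t$ and $\beta\ne\emptyset$ is its burst, taken up to translation. Let $|x|=|\alpha|+|\beta|$. Functions of the type, including the constant $\one$, are set to zero when the burst is empty, and $\|\cdot\|$ is the supremum norm. The type with $\alpha=\emptyset$ and a single pulse in $\beta$ is denoted by $\bullet$.

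Add to a typical node an in-link with birth time $\sigma$ and train $\alpha$, and run it until $t$. Then put it to rest and feed it only $\beta$, through the added link if this is still present. Let $x'$ be the resulting type on one out-link, and define
\begin{equation}
 L_tf(x)=\int\nu_t(d\sigma)\,\E f(x') .
\end{equation}
The avalanche is a multitype branching process with mean kernel $L=L_t$. Its individuals are the links born by time $t$ that have a nonempty burst. An individual excites its target precisely if it has not been deleted by time $t$. The number of its children is dominated by a Poisson variable of mean $K$. We have
\begin{equation}\label{eq:basic}
 L\one\le K,\qquad L|\cdot|\le C,\qquad L\one_\bullet(x)\ge c_M\quad\text{for }|x|\le M .
\end{equation}
The second bound follows from Lemma~\ref{lem:budget}, applied before and during the probe. For the third, let the added link be initial and the only in-link, with no spontaneous attempts. Then let each of the at most $M$ spikes end without a deletion and without a pulse, except for one pulse in the first spike of the probe.

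The power $L^nf(x)$ is an integral over a \emph{chain} of $n$ typical nodes. The first receives $x$ through an added link, and each of the others receives the output of its predecessor. The birth times of the added links are integrated against $\nu_t$. We call the resulting measure, of mass at most $K^n$, the \emph{weight}. All other in-links of the chain are \emph{side links}. The central quantity is
\begin{equation}
 z_n(t)=L_t^n\one(\bullet),
\end{equation}
the weight of the event that a single pulse gets through a chain of length $n$.

For a random network of mean degree $k$, this quantity equals $\zeta_n(k)=k^nq_n(k)$. Here $q_n(k)$ is the probability of getting through $n$ nodes with independent in-degrees $1+\mathrm{Poisson}(k)$. It is continuous in $k$. By Lemma~\ref{lem:mono} it is nondecreasing, and keeping only the first pulse after $n$ nodes gives $q_{n+m}\ge q_nq_m$. Let
\begin{equation}\label{eq:kc}
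 k_{\rm c}=\max\{k:\ \zeta_n(k)\le1\text{ for all }n\}.
\end{equation}
Then $\zeta_n(k)\le(k/k_{\rm c})^n$ for $k<k_{\rm c}$, whereas $\zeta_n(k)$ is unbounded for $k>k_{\rm c}$. Since $q_1=p/(p+i)$ and $q_n\le(p/i)^n$, we have $\max(1,i/p)\le k_{\rm c}\le1+i/p$. From now on we assume $k_0<k_{\rm c}<K$.

Next we control how $z_n$ changes in time. Call a spike of the chain before time $t$ \emph{red} if it descends from a pulse of $\alpha$, and \emph{blue} otherwise. Pulses take the colour of their spike. Blue spikes start at a node at mean rate at most $s+Kpa^*(t)$, plus $p$ times the probability that its predecessor is in a blue spike. By induction along the chain, at any given time up to $t$,
\begin{equation}\label{eq:blue}
 \Prob(\text{some node is in a blue spike or the ensuing refractory period})\le C_n(a^*(t)+s).
\end{equation}
Let $b(t_0,t_1)$ be the probability that a train of law $\mu$ meets $(t_0,t_1]$. For $t_0\le t_1$,
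\begin{subequations}
\begin{align}
 z_n(t_1)&\le z_n(t_0)+C_n\,g(t_1-t_0),\label{eq:up}\\
 z_n(t_0)&\le z_n(t_1)+C_n\bigl(b(t_0,t_1)+a^*(t_1)+s/g\bigr).\label{eq:down}
\end{align}
\end{subequations}
Both follow from Lemma~\ref{lem:mono}. If no in-link of the chain is born in $(t_0,t_1]$, the chain only loses links, which gives Eq.~\eqref{eq:up}. If none of its nodes fires in $[t_0,t_1]$, it only gains links. Firing requires a spike in progress at $t_0$, a spontaneous attempt or a side pulse, so Eq.~\eqref{eq:blue} gives Eq.~\eqref{eq:down}.

\section{Local information and time-scale separation}\label{sec:local}

The nodes have no access to $L$. They are informed about it because the ongoing activity is almost an invariant measure of $L$. To make this precise, fix a window $I=(t_0,t_1]$ and put $L=L_{t_0}$. For a train $\omega$ of law $\mu$, let $X=(\omega\cap[0,t_0],\omega\cap I)$ and $\lambda(f)=\E f(X)$. The measure $\lambda$ has mass $b=b(t_0,t_1)\le p\int_Ia$.

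\begin{lemma}[Balance]\label{lem:balance}
Let $\kappa=b^2+bg|I|+a(t_0)+F(t_1)$. For $0\le f\le1$,
\begin{equation}\label{eq:balance}
 -C\kappa\le\lambda(f)-\lambda(Lf)\le C\kappa+s|I| .
\end{equation}
Moreover,
\begin{equation}\label{eq:atom}
 b\le C\bigl(\lambda(\bullet)+\kappa+s|I|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
View $X$ as the output of a typical node. Let $\cA$ be the set of its in-links born by $t_0$ whose trains meet $I$. Its size is Poisson with mean at most $Kb$. For $B\subset\cA$, let $Y_B$ be the output type when the node is put to rest at $t_0$ and is then fed only the pulses in $I$ of the links in $B$, as in a probe. The Mecke formula gives
\begin{equation}\label{eq:mecke}
 \E\sum_{j\in\cA}f(Y_j)=\lambda(Lf),
\end{equation}
so that $|\E f(Y_\cA)-\lambda(Lf)|\le Cb^2$.

We can arrange that $X=Y_\cA$, unless the node is not resting at $t_0$, is firing at $t_1$, or has a birth or a spontaneous attempt in $I$. On $\{\cA\ne\emptyset\}$ these exceptions have probability at most $C\kappa$. On $\{\cA=\emptyset\}$ we have $f(Y_\cA)=0$, and $X$ has a nonempty burst with probability at most $F(t_0)+s|I|+bg|I|$. This proves Eq.~\eqref{eq:balance}.

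Now choose $M$ with $L\one_{|x|>M}\le1/2$. Then $\lambda(|x|>M)\le b/2+C\kappa+s|I|$ and $\lambda(\bullet)\ge c_M\lambda(|x|\le M)-C\kappa$, which gives Eq.~\eqref{eq:atom}.
\end{proof}

The first consequence is that the network never becomes supercritical.

\begin{lemma}\label{lem:notsuper}
There is a constant $C_0$ such that $\limsup_{g\to0}\sup_tz_n(t)\le C_0$ for every $n$.
\end{lemma}

\begin{proof}
For windows with $|I|\ge1$ we have
\begin{equation}\label{eq:source}
 s|I|\le C\lambda(\bullet),\qquad \int_Ia\le C\bigl(b+a(t_0)\bigr).
\end{equation}
For the first bound, consider nodes without in-links whose only spontaneous attempt falls in the first half of $I$ and yields a spike shorter than $1/2$ with one pulse. For the second, the firing time on the event that some incoming train meets $I$ has mean at most $Cb$, by the Mecke formula and Lemma~\ref{lem:budget}. The remaining firing time in $I$ has mean at most $(F(t_0)+s|I|)/i$. The mean refractory time in $I$ is at most $(a(t_0)+i\int_IF)/r$.

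Fix $n$ and a small $\eta>0$. If $t\le\eta/g$, then $z_n(t)\le1+C_n\eta$ by Eqs.~\eqref{eq:kc} and \eqref{eq:up}. Otherwise, by Lemma~\ref{lem:budget}, $[t-\eta/g,t]$ contains an interval $I_0$ of length at least $c\eta^2/g$ with $\int_{I_0}a\le\eta$. Let $m(u)$ be the integral of $a$ over the window of half-length $u$ with the same centre. By Eq.~\eqref{eq:source}, $m(1/2)\ge cs$. If $m'>\eta m$ held for $1/2\le u\le|I_0|/2$, we would obtain $\eta\ge cs\,e^{c\eta^3/g}$, contradicting Eq.~\eqref{eq:s} for small $g$. So there is a window $I\subset I_0$ with $|I|\ge1$ and
\[
 a(t_0)+a(t_1)\le\eta\int_Ia .
\]
For this window, Eq.~\eqref{eq:source} gives $\int_Ia\le Cb$, and hence $\kappa\le C\eta b$. Equations~\eqref{eq:atom} and \eqref{eq:source} then give $\lambda(\bullet)\ge cb$. Iterating the left inequality in Eq.~\eqref{eq:balance},
\[
 cb\,z_n(t_0)\le\lambda(L^n\one)\le(1+C_n\eta)\,b .
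\]
By Eq.~\eqref{eq:up}, $z_n(t)\le C+C_n\eta$. Now let $\eta\to0$.
\end{proof}

To go further, we decompose the avalanche at links of type $\bullet$. Put
\[
 Qf=L(f\one_{x\ne\bullet}),\qquad \psi_m=Q^{m-1}L\one_\bullet,\qquad
 \varphi_m=\psi_m(\bullet),\qquad w_m=Q^m\one(\bullet).
\]
Splitting at the first visit to $\bullet$ gives
\begin{equation}\label{eq:renewal}
 L^nf=Q^nf+\sum_{m=1}^n\psi_m\,L^{n-m}f(\bullet),\qquad
 z_n=w_n+\sum_{m=1}^n\varphi_mz_{n-m}.
\end{equation}
By Lemma~\ref{lem:notsuper}, any termwise limit of $(\varphi_m)$ as $g\to0$ has sum at most one, since otherwise the limiting $z_n$ would be unbounded. The next lemma says that an avalanche quickly forgets both the history of the network and the shape of its bursts. It is proved in Appendix~\ref{app}.

\begin{lemma}[Loss of memory]\label{lem:memory}
There is $\theta>0$ such that $\|Q^m\one\|\le Ce^{-cm}$ for all $m$, whenever $g\le\theta$ and $a^*(t)\le\theta$.
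\end{lemma}

\begin{lemma}\label{lem:h}
Let $g\to0$ along a sequence, with times $t=t(g)$ such that $a^*(t)\le\theta$. Along a subsequence, one of the following holds.
\begin{itemize}
\item[(i)] $\|L^n\one\|$ decays exponentially in $n$, uniformly in $g$.
\item[(ii)] $\sum_m\varphi_m\to1$, and $c_0-o(1)\le z_n\le\|L^n\one\|\le C+o(1)$ for every $n$. The constants do not depend on $n$ or on the sequence.
\end{itemize}
In both cases there are uniformly bounded functions $h\ge0$ with $h(\bullet)\ge1/2$ and $Lh\le h+o(1)$. For every $\eta>0$, they are within $\eta+o(1)$ in norm of a finite combination of the $L^n\one$ with fixed nonnegative coefficients.
\end{lemma}

\begin{proof}
Pass to a subsequence along which all $\varphi_m$ and $w_m$ converge. By Lemma~\ref{lem:memory}, $\|\psi_m\|$ and $w_m$ decay exponentially, uniformly in $g$. If the limit of $\sum\varphi_m$ is below one, Eq.~\eqref{eq:renewal} gives (i), and we take $h=\sum_nL^n\one$.

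Otherwise the limit is one, and we take $h=\sum_m\psi_m$. Then $\|h\|\le C$, $h(\bullet)\to1$, and
\[
 Lh=h+(h(\bullet)-1)L\one_\bullet=h+o(1).
\]
Thus $\|h\|z_n\ge L^nh(\bullet)\to1$. The upper bound in (ii) follows from Eq.~\eqref{eq:renewal} and Lemma~\ref{lem:notsuper}. Since $\varphi_1\ge c$, the discrete renewal theorem \cite{Feller} shows that the limiting $z_n$ converge to $z_\infty=\sum w_m/\sum m\varphi_m\in(0,\infty)$, where the sums use the limiting values. By Eq.~\eqref{eq:renewal}, $L^n\one/z_\infty$ then approximates $h$ for large $n$.
\end{proof}

We can now exclude macroscopic outbreaks. Two bursts that reach a node together may reinforce each other. Two bursts that reach it at different times can only hinder each other, and the first may delete the link that the second needs. We show that the latter effect dominates. Here a pruning rate of order one is an advantage.

\begin{lemma}[No outbreaks]\label{lem:outbreak}
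If $a^*(t_0)\le\theta$, $a(t_0)\to0$ and $g(t_1-t_0)\to0$, then $b(t_0,t_1)\to0$.
\end{lemma}

\begin{proof}
Suppose not. Pass to a subsequence along which $b$ is bounded below and Lemma~\ref{lem:h} holds at $t_0$. Since $b$ is continuous in $t_1$, we can shorten the window so that $b$ equals an arbitrarily small fixed positive number. Constants in this proof may depend on the subsequence, but not on $b$. With the notation from the proof of Lemma~\ref{lem:balance}, let
\[
 \Gamma=h(Y_\cA)-\sum_{j\in\cA}h(Y_j),\qquad |\E\Gamma|\le Cb^2 .
\]
By Eq.~\eqref{eq:mecke}, $\E h(Y_\cA)\le\lambda(h)+\E\Gamma+o(1)$.

With probability $1-o(1)$, $X$ is $Y_\cA$ cut at $t_1$. By Lemma~\ref{lem:mono}, cutting cannot increase any $L^n\one$, so it increases $h$ by at most $o(1)$. If the node is firing at $t_1$ and has emitted no pulse so far, then $h(X)=0$, while $Y_\cA=\bullet$ with probability $pi/(p+i)^2$. Writing $A(u)$ for the firing time up to $u$, we obtain
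\begin{equation}\label{eq:key}
 c\,\E\bigl[e^{-pA(t_1)};\ \text{firing at }t_1\bigr]\le\E\Gamma+o(1).
\end{equation}

\emph{Step 1: the activity is spread out in time.} Let $\hat F$ be the maximum of $F$ on $[t_0,t_1]$, attained at $u$. A spike covering $u$ began before $t_0$, began spontaneously, or was caused by a pulse at some $u'\in(t_0,u]$. The first two cases have probability $o(1)$. In the third, attach to each incoming pulse the duration of the spike it would cause. Given the train of that link, the probability that this duration exceeds $u-u'$ and that $A(u)>M$ is at most $e^{-i(u-u')/2}(C/M)^{1/2}$, by the Cauchy--Schwarz inequality and Lemma~\ref{lem:budget}. The Mecke formula gives
\[
 \Prob\bigl(\text{firing at }u,\ A(u)>M\bigr)\le CM^{-1/2}\hat F+o(1).
\]
Choose $M$ with $CM^{-1/2}\le1/2$ and apply Eq.~\eqref{eq:key} to the window $(t_0,u]$. This yields
\begin{equation}\label{eq:flat}
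 \hat F\le Cb^2+o(1).
\end{equation}
Consequently $\kappa\le Cb^2+o(1)$. For small $b$, Eq.~\eqref{eq:atom} gives $\lambda(\bullet)\ge cb-o(1)$.

\emph{Step 2: most pairs of bursts are separated.} Fix $\eta>0$. Let $f$ be the indicator that the burst spans a time longer than $U$. A chain of $m$ nodes comes to rest within a sum of $2m$ exponential times after its last input. Hence $L^mf(\bullet)\to0$ as $U\to\infty$, uniformly in $g$. By Eq.~\eqref{eq:renewal} and Lemma~\ref{lem:memory}, we can choose $n$ and then $U$ with $\|L^nf\|\le\eta$. Iterating Eq.~\eqref{eq:balance} gives $\lambda(f)\le\eta b+C_\eta b^2+o(1)$.

Call two trains that meet $I$ \emph{separated} if all pulses of one in $I$ precede those of the other by more than $\Delta$. The constant $\Delta=\Delta_\eta$ is chosen below. By Eq.~\eqref{eq:flat}, the pairs that are not separated have $\mu\otimes\mu$ mass at most
\begin{equation}\label{eq:close}
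 2b\lambda(f)+2bp(U+\Delta)\hat F\le2\eta b^2+C_\eta b^3+o(1).
\end{equation}

\emph{Step 3: separated bursts hinder each other.} The event $|\cA|\ge3$ contributes $O(b^3)$ to $\E\Gamma$. By the Mecke formula for pairs,
\begin{equation}\label{eq:pairs}
 \E\Gamma=\frac12\iint\E\bigl[h(Y_{12})-h(Y_1)-h(Y_2)\bigr]+O(b^3).
\end{equation}
Here two links are added to a typical node, and each is integrated against $\nu_{t_0}\otimes\mu$ over trains that meet $I$.

Consider a separated pair in which burst 1 comes first. For the moment replace $h$ by $L^n\one$, which amounts to appending a chain of $n$ nodes. Condition on the history up to $t_0$. Except with a probability that tends to zero as $\Delta\to\infty$, all nodes are at rest again when burst 2 arrives. It then meets a subnetwork of the original one. By Lemma~\ref{lem:mono}, its chance of getting through is no larger than without burst 1, and this chance is zero if link 2 has been deleted. Using the approximation of $h$ in Lemma~\ref{lem:h} and taking $\Delta_\eta$ large, the conditional mean of the bracket in Eq.~\eqref{eq:pairs} is therefore at most
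\[
 C\eta+o(1)-\Prob(\text{the response to burst 1 deletes link 2})\;\E h(Y_2),
\]
where both factors are conditional on the history.

Suppose that both types are $\bullet$, both links are initial, and the node has no other in-links and no spontaneous attempts. Then the first factor is at least $l/(2(l+i))$, and the second is at least $pi/(2(p+i)^2)$. Together with Eq.~\eqref{eq:close} and $\lambda(\bullet)\ge cb-o(1)$, this gives
\[
 \E\Gamma\le-cb^2+C\eta b^2+C_\eta b^3+o(1).
\]
Choosing first $\eta$ and then $b$ small, we find $\limsup\E\Gamma<0$. This contradicts Eq.~\eqref{eq:key}.
\end{proof}

\section{Self-organized criticality}\label{sec:soc}

Let us now state the main result.

\begin{theorem}
Fix any $p,i,r,l>0$, and let $k_{\rm c}$ be given by Eq.~\eqref{eq:kc}. Let $0<k_0<k_{\rm c}$, $\tau_{\rm c}=k_{\rm c}-k_0$ and $\tau_{\rm c}<T<\infty$. Let first $N\to\infty$ and then $g\to0$ subject to Eq.~\eqref{eq:s}, with $gt\to\tau\in[0,T]$.
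\begin{itemize}
\item[(a)] The activity vanishes uniformly: $a^*(T/g)\to0$.
\item[(b)] If $\tau<\tau_{\rm c}$, then $\E S_t$ stays bounded.
\item[(c)] If $\tau\ge\tau_{\rm c}$, every sequence $g\to0$ has a subsequence along which $S_t$ converges in law to a finite random variable $S$. For some $c_*\in(0,\infty)$,
\[
 \Prob(S=n)\sim c_*\,n^{-3/2}\qquad(n\to\infty).
\]
\item[(d)] Let $\tau\ge\tau_{\rm c}$ and fix $\delta\in(0,1)$. If each link is removed independently with probability $\delta$ before the probe, the mean avalanche size stays bounded. If instead $\delta N$ random links are added, the probability of an infinite avalanche stays bounded away from zero.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Vanishing activity.} Suppose that, along a sequence, $a$ reaches a fixed level $\theta'\in(0,\theta]$, for the first time at $t^*\le T/g$. By Lemma~\ref{lem:budget} and $a(0)=0$, there is $t_0\in[t^*-g^{-1/2},t^*]$ with $a(t_0)\to0$. Lemma~\ref{lem:outbreak} and Eq.~\eqref{eq:source} give $\int_{t_0}^{t^*+1}a\to0$. This is impossible, since $a(t^*+u)\ge\theta'e^{-ru}$. Thus (a) holds, and Lemmas~\ref{lem:memory}--\ref{lem:outbreak} apply at all times. In particular,
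\begin{equation}\label{eq:noatoms}
 \lim_{\delta\to0}\ \limsup_{g\to0}\ \sup_{t_0}\,b(t_0,t_0+\delta/g)=0 .
\end{equation}

\emph{Reaching and keeping criticality.} It suffices to prove (b)--(d) along a subsequence of any given sequence. By Eqs.~\eqref{eq:up}, \eqref{eq:down} and \eqref{eq:noatoms} and the Arzel\`a--Ascoli argument, we may assume that each $z_n(\tau/g)$ converges uniformly on $[0,T]$ to a continuous function $\bar z_n(\tau)$. By Lemma~\ref{lem:h}, every $\tau$ is either \emph{subcritical}, with $\bar z_n(\tau)\to0$, or \emph{critical}, with $\inf_n\bar z_n(\tau)\ge c_0$. These possibilities correspond to cases (i) and (ii), for any times with $gt\to\tau$. The critical set is closed, and $0$ is subcritical.

Let $\tau$ be subcritical. By Eq.~\eqref{eq:renewal} there is $n$ with $\|L_{\tau/g}^n\one\|\le1/2$ for small $g$. On the window $(\tau/g,(\tau+\delta)/g]$, iterating Eq.~\eqref{eq:balance} gives
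\[
 b\le b/2+C_n(b+\delta)b+o(1).
\]
By Eq.~\eqref{eq:noatoms}, this forces $b\to0$ when $\delta$ is small.

Now suppose that all of $(\sigma,\tau]$ is subcritical, and take $\sigma'\in(\sigma,\tau)$. Since $b$ is subadditive, the set of $u\in[\sigma',\tau]$ with $b(\sigma'/g,u/g)\to0$ is closed by Eq.~\eqref{eq:noatoms}. We have just shown that it is open to the right, so it contains $\tau$. Letting $\sigma'\downarrow\sigma$ gives $b(\sigma/g,\tau/g)\to0$. By Eq.~\eqref{eq:down}, $\bar z_n(\sigma)\le\bar z_n(\tau)$, so $\sigma$ is subcritical too.

Hence no critical time precedes a subcritical one. For subcritical $\tau$ we obtain $b(0,\tau/g)\to0$. With probability tending to one, no node of a given chain has then fired, and therefore
\[
 \bar z_n(\tau)=\zeta_n(k_0+\tau).
\]
This requires $\tau\le\tau_{\rm c}$. So there is a first critical time $\tau_1\le\tau_{\rm c}$. By continuity the last display also holds at $\tau_1$, which requires $\tau_1\ge\tau_{\rm c}$. The critical set is thus $[\tau_{\rm c},T]$. Part (b) follows from $\E S_t\le1+K\sum_n\|L^n\one\|$.

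\emph{The exponent.} Let $\tau\ge\tau_{\rm c}$. The \emph{block} of an individual consists of itself and of the descendants reached without meeting a further individual of type $\bullet$. For a block started from $\bullet$, let $V$ be the number of nodes that its members excite, and let $Z$ be the number of their children of type $\bullet$. These blocks form a Galton--Watson tree with $\E Z=\sum\varphi_m\to1$. Define $(V_0,Z_0)$ in the same way for the part of the avalanche before the first individuals of type $\bullet$. Then $\E Z_0\ge c$, as one sees by considering a stimulated node that has never fired.

These variables have uniformly bounded exponential moments. Indeed, $v=(1+K)\sum_mQ^m\one$ is bounded and satisfies $Qv=v-1-K$. For an individual of type $x$, let $\xi$ be the number of its children of type $\bullet$, plus twice the sum of $v$ over its other children. Then $\xi$ is dominated by a multiple of a Poisson variable, and $1+\E\xi\le2v(x)-1$. So $e^{\epsilon}\E e^{\epsilon\xi}\le e^{2\epsilon v(x)}$ for a fixed small $\epsilon>0$. By induction over generations, the number $W$ of members of the block and of their children of type $\bullet$ satisfies $\E e^{\epsilon W}\le e^{2\epsilon v(x)}$.

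Pass to a subsequence along which $(V,Z)$ and $(V_0,Z_0)$ converge in law, and keep the same letters for the limits. Then $\E Z=1$ and $\Prob(Z=0)\ge e^{-K}$. So $\Prob(Z\ge2)>0$, the limiting tree is finite, and $S_t$ converges in law to a finite $S$. Its generating function is
\begin{equation}\label{eq:gf}
 \E u^S=u\,\E\bigl[u^{V_0}y(u)^{Z_0}\bigr],\qquad y(u)=\E\bigl[u^Vy(u)^Z\bigr].
\end{equation}
The coefficient of $u^n$ in $y$ is positive for every $n\ge1$, because the avalanche can run along an isolated path of $n$ initial links.

We use the smooth implicit-function theorem (Ref.~\cite{FS}, Theorem VII.3), in the following form. Let $\Phi(u,w)$ have nonnegative coefficients, vanish at $u=0$, and be nonlinear in $w$. Suppose that it is analytic in a bidisc about the origin containing a point $(1,w_*)$ with $w_*>0$, at which $\Phi=w_*$ and $\partial_w\Phi=1$. If the power series solution of $w=\Phi(u,w)$ is aperiodic, then $w(u)=w_*-c\sqrt{1-u}+O(1-u)$, with $c>0$, in a disc of radius larger than one with a sector at $u=1$ removed. Such an expansion implies that the coefficients are asymptotic to $c\,n^{-3/2}/(2\sqrt\pi)$ (Ref.~\cite{FS}, Chapter VI).

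Put $y_0=\Prob(V=0)$. Since $V=0$ implies $Z=0$, the hypotheses hold for
\[
 w=y-y_0,\qquad \Phi(u,w)=\E\bigl[u^V(y_0+w)^Z;\ V\ge1\bigr],\qquad w_*=1-y_0 .
\]
By Eq.~\eqref{eq:gf} and the exponential moments, $\E u^S$ has an expansion of the same kind, with $c$ replaced by $c\,\E Z_0>0$. This proves (c).

\emph{The two adjacent phases.} Let $G_n$ be the mean number of nodes excited at distance $n$ from the stimulated node. For $n\ge1$ we have $cz_n\le G_n\le K\|L^{n-1}\one\|$. By Lemma~\ref{lem:h}(ii),
\begin{equation}\label{eq:G}
 c-o(1)\le G_n\le C+o(1)\qquad\text{for every }n .
\end{equation}
Since $\|L^n\one\|$ is submultiplicative, we also have $G_n\le C_\delta(1+\delta)^n$ for all $n$, once $g$ is small. By Lemma~\ref{lem:mono}, removing links with probability $\delta$ leaves at most $(1-\delta)^nG_n$, which is summable.

Added links, on the other hand, lead to independent copies of the tree. By Lemma~\ref{lem:mono}, the avalanche then contains a Galton--Watson process whose individuals are avalanches of the original network, cut at distance $n$. The children of such an avalanche are the added links that leave one of its nodes and carry a pulse during that node's first spike. Their mean number is $\delta\frac{p}{p+i}\sum_{m\le n}G_m$. By Eq.~\eqref{eq:G}, this exceeds $2$ for a fixed large $n$ and small $g$. The second moment is at most $C_n$, so the survival probability is bounded below. This proves (d).
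\end{proof}

Finally, we return to the static network of Ref.~\cite{DDG}. Let $G_n^{\rm st}$ be defined like $G_n$, on the same evolved network, but with pruning switched off during the probe. Its growth rate in $n$ is the branching ratio of the static model.

\begin{corollary}
Fix any $p,i,r>0$. There is a function $\eta(l)$, with $\eta(l)\to0$ as $l\to0$, such that under the assumptions of the theorem, for $\tau\ge\tau_{\rm c}$ and all $n$,
\[
 c\le\liminf_{g\to0}G_n^{\rm st}\le\limsup_{g\to0}G_n^{\rm st}\le C\,(1+\eta(l))^n .
\]
Here $c$ and $C$ may depend on $l$, but not on $n$.
\end{corollary}

\begin{proof}
Let $P_n$ be the mean number of directed paths of length $n$ that start at the stimulated node. Let $\chi_n(l)$ be the probability that a probe travels distance $n$ along a bare directed path with pruning rate $l$. By Lemma~\ref{lem:mono},
\[
 \chi_n(l)P_n\le G_n\le\chi_n(0)P_n=G_n^{\rm st}.
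\]
The same lemma gives $\chi_{n+m}\ge\chi_n\chi_m$ and $\chi_n(l)\le\chi_n(0)$. Thus $\rho(l)=\lim_n\chi_n(l)^{1/n}=\sup_n\chi_n(l)^{1/n}$ exists and lies in $(0,\rho(0)]$. Since $\chi_n(l)\to\chi_n(0)$ for each $n$, we have $\rho(l)\to\rho(0)$. The claim follows from Eq.~\eqref{eq:G}, with $1+\eta(l)=(1+l)\rho(0)/\rho(l)$.
\end{proof}

\section{Discussion}

We have proved that the stochastic model of Ref.~\cite{DDG}, grown slowly from a subcritical random network, organizes itself to the boundary between finite and infinite avalanches, where the size exponent is $3/2$. This holds at every coupling strength, and pruning may be as fast as firing or faster. The proof never identifies the evolved network. It is therefore unaffected by the correlations and the drift of the mean degree seen in simulations \cite{Sormunen}.

The argument for slow pruning was that the controlling dynamics has to be distinguishable from the dynamics that becomes critical. In a sparse directed network this distinction arises without a difference in rates. An avalanche prunes only links into nodes that it has already reached, and the network ahead of it is untouched. Pruning thus enters the value of the threshold, while the network as a whole changes slowly because each node fires rarely.

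Several questions remain open. We have not treated supercritical initial networks, times much longer than $1/g$, or the finite-size scaling $s\propto1/N$ used in the simulations of Ref.~\cite{DDG}. In particular, the theorem does not say how the rates must scale with $N$, which is part of the debate on quasi-criticality \cite{Bonachela}. We have also not shown that the limiting avalanche law is independent of the subsequence, although its exponent is.

\appendix
\section{Loss of memory}\label{app}

Here we prove Lemma~\ref{lem:memory}. Define the submultiplicative sequence
\[
 B_n=\lim_{\theta\to0}\ \sup\bigl\{\|L_t^n\one\|:\ g\le\theta,\ a^*(t)\le\theta\bigr\}\le K^n .
\]
We first show that there are $\gamma<1$ and $C$ with the following property. For each $n$, if $g$ and $a^*(t)$ are small enough, then all bounded $f\ge0$ satisfy
\begin{equation}\label{eq:DF}
 L^nf(x)\le C|x|\gamma^n(B_n+1)\|f\|+C_nLf(\bullet).
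\end{equation}

\emph{Choice of $\gamma$.} Let $D_j$ be the number of in-links born by time $t$ at node $j$ of the chain. Whatever burst this node receives, its output burst is empty with probability $\E e^{-pA}\ge e^{-CD_j}$, by Jensen's inequality and Lemma~\ref{lem:budget}. The event that more than $n/2$ of the $D_j$ exceed a number $\bar D$ has weight at most $(2K)^n\Prob(D_1>\bar D)^{n/2}$. Fix $\bar D$ so that this is at most $2^{-n}$. Put $\gamma=\max\{1/2,(1-e^{-C\bar D})^{1/2}\}$. Outside that event, and given the past, any burst entering the resting chain gets through with probability at most $\gamma^n$.

Equation~\eqref{eq:DF} is trivial for $|x|>M:=(K/\gamma)^n$, so let $x=(\alpha,\beta)$ with $|x|\le M$. We call an event \emph{negligible} if its weight is at most $\gamma^n$, uniformly in such $x$.

\emph{Only one cluster gets through.} Split $\alpha$ and $\beta$ separately into \emph{clusters}, the maximal runs of pulses with gaps at most $\Delta$. The \emph{episode} of a cluster lasts from its first pulse until $\Delta$ after its last, and is cut at $t$ for clusters of $\alpha$. It has length at most $U=M\Delta$. Choose $\Delta$ large, and then $g$ and $a^*(t)$ small, depending on $n$. Outside a negligible event, the following statements hold.
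\begin{itemize}
\item The response to each cluster is over by the end of its episode, unless it is cut at $t$.
\item All nodes are at rest at the start of each episode.
\item No side pulse, spontaneous attempt or birth occurs during an episode.
\end{itemize}
Here we used Eq.~\eqref{eq:blue}, and the fact that the chain comes to rest within a sum of $2n$ exponential times after its last input.

During its episode, a cluster of $\alpha$ therefore evolves as in a probe at a time $t'\le t$ just before its first pulse. Off the negligible event, it gets through with weight at most $\|L_{t'}^n\one\|\le B_n+1$. By the choice of $\gamma$, the event that both some red pulse and the burst $\beta$ get through has weight at most $|\alpha|\gamma^n(B_n+1)$, up to negligible events. Similarly, the event that two clusters of $\beta$ get through has weight at most $|\beta|\gamma^n(B_n+1)$. To see this, sum over the later cluster and condition on everything before it.

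On the remaining event, an output with nonempty burst has a past train equal to its blue part $\omega_n$, and its burst spans a time at most $U$. By Lemma~\ref{lem:budget}, we may also assume that the last node fires for a time $A\le C_n$ during the probe. Given everything else, its burst is a Poisson process of rate $p$ on its firing times. Let $\pi$ be the law of a pulse at $0$ together with a rate-$p$ Poisson process on $(0,U]$. Integrating the Poisson density over the position of the first pulse shows that the law of the burst, restricted to nonempty bursts of span at most $U$, is bounded by $pAe^{pU}\pi$. The remaining contribution to $L^nf(x)$ is thus at most
\begin{equation}\label{eq:rest}
 C_n\int\E f(\omega_n,\beta')\,\pi(d\beta').
\end{equation}

\emph{The blue train is not exceptional.} For families of measures, write $P\preceq P'$ if for each $\eta>0$ there is $C_{n,\eta}$ with $P(f)\le\eta\|f\|+C_{n,\eta}P'(f)$ for all $f\ge0$, uniformly in $g,t,x$. We use the same notation for random variables. This relation is transitive, and it is preserved when a Markov kernel is applied to both sides. All trains are now restricted to $[0,t]$. To deduce Eq.~\eqref{eq:DF} from Eq.~\eqref{eq:rest}, it suffices to show that
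\begin{equation}\label{eq:dom}
 \omega_n\preceq\mu\qquad\text{and}\qquad\mu\otimes\pi\preceq L(\bullet,\cdot).
\end{equation}

Let $\Pi$ be the set of attempts to excite a typical node. It consists of the spontaneous attempts and of all pulses on in-links after their birth, regardless of deletion. Mark every attempt independently with the duration, refractory period and emitted pulses of the spike that it would cause. For a marked set $\Sigma$, let $\Psi(\Sigma)$ be the output of a node that receives exactly $\Sigma$. We make three observations.

First, if $\omega\preceq\mu$ is independent of $\Pi$, then $\Pi\cup\omega\preceq\Pi$. It is enough to check this for $\omega$ of law $\mu$. In that case the Mecke formula gives $k_0\E f(\Pi\cup\omega)=\E[D_0f(\Pi)]$, where $D_0$ is the Poisson number of initial in-links.

Second, any random subset $\Sigma$ of $\Pi$, or of such a union $\Pi\cup\omega$, satisfies $\Sigma\preceq\Pi$. By the first observation, it suffices to bound $\E\max_{\Sigma\subset\Pi}f(\Sigma)$. Given the birth times and the histories of the sources, $\Pi$ is a marked Poisson process of some total mass $v$, with $\E v\le C$. Conditionally, $\E\sum_{\Sigma\subset\Pi}f(\Sigma)=e^v\E f(\Pi)$. Truncating $v$ gives the claim.

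Third, $\Psi(\Pi)\preceq\mu$. Indeed, the sum $A'$ of all duration marks has bounded mean. Given $\Pi$, the typical node deletes no link with probability at least $e^{-lA'}$, and its output is then $\Psi(\Pi)$.

Now the blue output $\omega_j$ of node $j$ equals $\Psi(\Sigma)$, where $\Sigma$ is the set of its successful blue attempts. This is because each of them arrived after the preceding spike and refractory period had ended. The set $\Sigma$ is contained in $\Pi\cup\omega_{j-1}$, where $\omega_0=\emptyset$ and $\omega_{j-1}$ is independent of the attempts $\Pi$ of node $j$. Induction on $j$ gives the first relation in Eq.~\eqref{eq:dom}.

For the second, add a silent initial link to a typical node. Couple the two nodes so that every deletion in the original node is copied, unless the added link is chosen instead. That happens with probability at most $1/2$ each time. The added link is also lost at rate $l$ while the original node fires without in-links. Given the original history, the link therefore survives, with the same output, with probability at least $2^{-D}e^{-lA}$. Both $D$ and $A$ have bounded mean. A single pulse in the probe then causes one spike. With probability $pi\,e^{-iU}/(p+i)^2$, this spike emits a pulse, lasts a further time $U$, and then ends before emitting another. Its burst then has law $\pi$, independently of the past. This proves Eq.~\eqref{eq:dom}, and with it Eq.~\eqref{eq:DF}.

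\emph{Conclusion.} Applying $L$ to Eq.~\eqref{eq:DF} and using Eq.~\eqref{eq:basic} gives
\begin{equation}\label{eq:DF2}
 \|L^{n+1}f\|\le\delta_n\|f\|+C_nLf(\bullet),\qquad\delta_n=C\gamma^n(B_n+1).
\end{equation}
With $f=L^m\one$, Lemma~\ref{lem:notsuper} yields $B_{m+n+1}\le\delta_nB_m+C_nC_0$. Hence $\varrho=\lim_nB_n^{1/n}$ satisfies $\varrho^{n+1}\le\max(\delta_n,1)$ for every $n$. If $\varrho>1$, then $\delta_n^{1/n}\to\gamma\varrho<\varrho$, which is a contradiction. Thus $\varrho\le1$, and we can fix $n$ with $\delta_n\le1/2$.

It suffices to find $j$ such that, whenever $g\le1/j$ and $a^*(t)\le1/j$, we have $\|Q^m\one\|\le1/2$ for some $m\le j$. Suppose that there is no such $j$. Then there is a sequence with $g\to0$ and $a^*(t)\to0$ along which all $\varphi_m$ and $w_m$ converge and $\|Q^m\one\|\to\bar Q_m\ge1/2$ for every $m$. Choose $M'$ with $L\one_{|x|>M'}\le1/2$. By Eq.~\eqref{eq:basic},
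\[
 w_m\le\varphi_{m+1}/c_{M'}+w_{m-1}/2 .
\]
The limiting $\varphi_m$ have sum at most one, so the limiting $w_m$ tend to zero. Equation~\eqref{eq:DF2} with $f=Q^m\one$ gives, in the limit,
\[
 \bar Q_{m+n+1}\le\bar Q_m/2+C_n(w_{m+1}+Kw_m).
\]
Hence $\bar Q_m\to0$. This contradiction proves Lemma~\ref{lem:memory}.

\end{document}
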